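# Why so, if the data is uncertain? The Complexity of Expected Responsibility for COUNT and SUM Thresholds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meliou, Gatterbauer, Moore and Suciu explain why an aggregate reaches a threshold by ranking tuples by *responsibility*. They leave open how to do this on probabilistic data, and suggest looking at derivatives of their potential function. We classify both *expected responsibility* and the *derivative* on tuple-independent databases. The query is any fixed COUNT or SUM over a bag union of conjunctive queries, with self-joins allowed. The threshold is part of the input, and summed values are positive integers in unary.

One decidable property of the query, being *rooted*, gives the boundary. For rooted queries the derivative is computable in polynomial time, and expected responsibility has a fully polynomial randomized approximation scheme. For all other queries, the derivative and expected WHY SO? responsibility are #P-hard, and NP-hard to approximate within any polynomial factor.

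For unions of connected, constant-free queries we also classify exact computation. Expected responsibility is in polynomial time for COUNT when the atoms of each conjunctive query all have the same variables, and is #P-hard otherwise.

## 1. INTRODUCTION

A user who sees a surprisingly large count wants to know which tuples produced it. In the framework of Meliou et al. [11], a tuple is a cause if it becomes decisive after some other tuples are changed. The fewer changes it needs, the more responsible it is. Often, however, the user does not know for certain which tuples are present.

EXAMPLE 1.1 (UNCERTAIN NEWS FEED). *As in [11], a feed joins keywords $K(tag)$ with stories $N(id,tag)$. The keywords are* `db` *and* `film`*. Two stories certainly have the tag* `db`*. A classifier gives a third story the tag* `film` *with probability $1/2$. The user asks why the feed has at least two stories.*

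*The keyword* `db` *is decisive in both possible worlds. The keyword* `film` *is a cause only if the third story is present, and then one* `db` *story must first be removed, so its responsibility is $1/2$. The expected responsibilities are $1$ and $1/4$.*

Expected responsibility is called *blame* [2]. A second score, suggested in the conclusion of [11], is the derivative of the probability of the condition with respect to the probability of a tuple. We call it *influence*. We ask for which queries these scores can be computed. Earlier classifications of responsibility [5, 12] and of probabilistic aggregate conditions [14] exclude self-joins. Ours includes self-joins and unions.

For WHY SO? questions on unions of connected, constant-free queries, with the threshold in the input and values in unary, the answer is a trichotomy.

| Query | Example | Influence | Exact blame | Relative approximation of blame |
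|---|---|---|---|---|
| flat COUNT | $S(x,y),S(y,x)$ | PTIME | PTIME | PTIME |
| other rooted | the news feed; one-table SUM | PTIME | #P-hard | FPRAS |
| not rooted | $R(x),S(x,y),S(y,x)$ | #P-hard | #P-hard | NP-hard |

The boundary between the last row and the others also holds with constants and cross products.

**Summary and outline.** Section 2 defines the scores. Section 3 introduces rooted queries and shows that they decompose every database, while all other queries can encode cliques. Section 4 derives the main dichotomy (Sect. 4.1) and the classification of exact blame (Sect. 4.2). It also gives partial results for constant thresholds, including a safe Boolean query with #P-hard blame (Sect. 4.3). Sections 5 and 6 discuss related work and open questions. All proofs are in the appendix.

## 2. CAUSALITY UNDER UNCERTAINTY

**General notions.** A *database* is a finite set of tuples over an infinite domain. A *query* $Q$ is a list of conjunctive queries $q_1,q_2,\dots$, each a nonempty list of atoms over variables and constants. Relations have positive arity and may be repeated. We write $C_0$ for the constants of $Q$, $r$ for its largest arity, and $k$ for the largest number of atoms in any $q_i$.

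A *match* of $q_i$ in a database $W$ is a valuation of all its variables that sends every atom into $W$. For a COUNT query, $f(W)$ is the total number of matches of the $q_i$, as in `count(*)` over `union all`. For a SUM query, each tuple also carries a positive integer value that is not used in joins, and each $q_i$ has a designated atom. A match then contributes the value of the tuple matched to that atom. Values are given in unary, since with binary values it is already NP-complete to find causes in one table [11, Theorem 4.6].

The query is fixed. The input consists of a tuple universe $T$, a rational probability $p_u$ in binary for each $u\in T$, a tuple $t\in T$, and a threshold $c$. A random *world* $W\subseteq T$ contains each $u$ independently with probability $p_u$.

### 2.1 Responsibility

We call $t$ *critical* in $W$ if $f(W-t)<c\le f(W+t)$. Since $f$ is monotone, the functional causes of [11, Sect. 4.2] take the following form.

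DEFINITION 2.1 (RESPONSIBILITY). *A* WHY SO? *support for $t\in W$ is a set $\Gamma\subseteq W-t$ such that $t$ is critical in $W^\Gamma=W\setminus\Gamma$. A* WHY NO? *support for $t\notin W$ is a set $\Gamma\subseteq (T\setminus W)-t$ such that $t$ is critical in $W^\Gamma=W\cup\Gamma$. For either question, the responsibility $\rho(W,t)$ is $1/(1+|\Gamma|)$ for a smallest support, and $0$ if there is none.*

As in [11], every tuple may be changed. Our lower bounds use no exogenous tuples.

### 2.2 Blame and Influence

DEFINITION 2.2 (SCORES). *The* blame *of $t$ is $\mathbb E[\rho(W,t)]$. The* potential *is $P=\Pr[f(W)\ge c]$. The* influence *of $t$ is $\partial P/\partial p_t=\Pr[t\text{ is critical in }W]$.*

Approximation always means relative error. An *FPRAS* returns a value within a factor $1\pm\varepsilon$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. #P-hardness is under polynomial-time Turing reductions.

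## 3. FORMAL PROPERTIES

### 3.1 Rooted Queries

Let $C\supseteq C_0$ be a finite set of elements. Take some $q_i$ and substitute elements of $C$ for some of its variables, according to a partial map $\alpha$. The atoms split into components connected through the remaining variables, and each ground atom forms its own component. We call these components *$C$-patterns*.

A match of a $C$-pattern must send all its variables *outside* $C$. Let $n_\pi(W)$ be the number of matches of $\pi$ in $W$, weighted by values if $\pi$ contains the designated atom. Sorting the matches of $q_i$ by what they send into $C$ gives

$$f(W)=\sum_i\sum_\alpha\ \prod_{\pi\text{ component of }\alpha(q_i)} n_\pi(W).\tag{1}$$

Two tuples of a database are *$C$-adjacent* if some match of a $C$-pattern in that database uses both. The database is *$C$-connected* if the resulting graph is connected.

DEFINITION 3.1 (ROOTED). *$Q$ is rooted if the following holds for every $C\supseteq C_0$ with $|C\setminus C_0|<r$. In every $C$-connected database with at least two tuples, some element outside $C$ occurs in all tuples.*

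EXAMPLE 3.2. *The query $S(x,y),S(x,z)$ is rooted, since adjacent tuples have the same first element, which lies outside $C$. By symmetry, so is $S(x,y),S(z,y)$. Their union is not rooted, as $\{S(1,2),S(1,3),S(4,3)\}$ shows. Yet as a Boolean query, this union only asks whether $S$ is nonempty.*

*The query $R(z,x),S(z,x,y),U(z,y)$ passes the test for $C=\emptyset$ and fails it for $C=\{0\}$.*

A conjunctive query is *hierarchical* if the sets of atoms containing any two variables are nested or disjoint.

PROPOSITION 3.3 (RECOGNITION). *It is decidable whether a query is rooted. A single conjunctive query without self-joins is rooted iff it is hierarchical.*

### 3.2 Decomposition

LEMMA 3.4 (DECOMPOSITION). *Let $Q$ be rooted. From $T$ one can build in polynomial time a binary tree with leaf set $T$, and a summary $s_\nu(W)$ at each node $\nu$, such that:*

*(a) $s_\nu(W)$ depends only on the tuples below $\nu$. It is a vector of constant dimension with polynomially bounded nonnegative integer entries.*

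*(b) The summary of an inner node is computed from those of its children by constant-size polynomials with nonnegative integer coefficients. The value $f(W)$ is computed from the root summary in the same way.*

### 3.3 Clique Encoding

LEMMA 3.5 (CLIQUE ENCODING). *Suppose $Q$ is not rooted. Let $G$ be a graph with $n$ vertices, let $2\le j\le n$, and let $X$ be the number of $j$-cliques of $G$. From $G$ and $j$ one can compute in polynomial time an input $(T,p,t,c)$, with all values equal to $1$, and a rational $\kappa>0$ such that:*

*(a) $p_t=1$, and deleting $t$ lowers $f$ in every world of positive probability.*

*(b) $\kappa X\le\Pr[f=c]\le\Pr[f\ge c]\le\kappa(X+2^{-n})$.*

**Intuition.** With self-joins, gluing gadgets together creates unintended matches. We charge every pattern match, intended or not, to some of its tuples. The total charge of a world then bounds its weighted number of matches. The bound is tight exactly when the world encodes a subgraph. We make each tuple exponentially unlikely in its charge, so that the likeliest worlds reaching the threshold are the cliques.

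## 4. EXPLAINING AGGREGATES

### 4.1 The Main Dichotomy

THEOREM 4.1 (DICHOTOMY). *Let $Q$ be any COUNT or SUM query, with the threshold in the input and values in unary.*

1. *If $Q$ is rooted, then potential, influence, and responsibility in a given world are computable in polynomial time. Both* WHY SO? *and* WHY NO? *blame have an FPRAS.*
2. *Otherwise, potential, influence and* WHY SO? *blame are each #P-hard. Each is NP-hard to approximate within any factor polynomial in the input size, and has no FPRAS unless NP = RP.*

Thus, unless NP = RP, WHY SO? blame can be approximated for exactly those queries whose potential can be differentiated in polynomial time.

### 4.2 Exact Blame

A query is *connected* if the atoms of each $q_i$ are connected through variables. It is *flat* if, within each $q_i$, all atoms have the same set of variables.

THEOREM 4.2 (EXACT BLAME). *Let $Q$ be connected and constant-free, with the threshold in the input and values in unary. If $Q$ is a flat COUNT query, then* WHY SO? *and* WHY NO? *blame are computable in polynomial time. If $Q$ is any other COUNT query, or any SUM query, then both are #P-hard.*

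Flat queries are rooted, because adjacent tuples have the same elements outside $C$. The two theorems therefore give the table in Sect. 1.

EXAMPLE 4.3 (NEWS FEED CONTINUED). *The query of Example 1.1 is rooted but not flat. Its influence is easy to compute, and so is responsibility in each world. The expectation of that responsibility is #P-hard, but has an FPRAS.*

### 4.3 Constant Thresholds and Safe Queries

The threshold $c=1$ gives ordinary Boolean queries.

PROPOSITION 4.4 (CONSTANT THRESHOLDS). *If $Q$ is rooted and $c$ is a constant, then both kinds of blame are computable in polynomial time.*

A Boolean query is *safe* if its probability is computable in polynomial time. Safe conjunctive queries are one of the tractable cases for causes in [11]. For unions, safety does not make blame tractable.

PROPOSITION 4.5 (SAFETY IS NOT ENOUGH). *The Boolean query*
$$\exists x\exists y\,[R(x)S(x,y)\vee S(x,y)U(y)\vee R(x)U(y)]$$
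*is safe, and its* WHY SO? *blame is #P-hard.*

## 5. RELATED WORK

**Causality.** Responsibility and blame are due to Chockler and Halpern [2]. Meliou et al. [11] apply responsibility to aggregate thresholds and give a pseudo-polynomial algorithm for one table. Responsibility for self-join-free Boolean queries is classified in [12, 5]. Hu et al. [6] classify minimum deletions that lower a count, also without self-joins. Lian and Chen [10] study responsibility for nearest-neighbor queries on uncertain data.

**Probabilistic databases.** The closest work is by Ré and Suciu [14], who study exact and approximate evaluation of HAVING conditions without self-joins. For those queries, the hierarchical boundary for the probability of a COUNT condition is theirs. Theorem 4.1 extends it to self-joins and unions. Computing aggregate distributions by convolution is standard [14, 4]; see [17] for recent algorithms.

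Rootedness is modeled on the separators of Dalvi and Suciu [3] and the inversion-free queries of Jha and Suciu [7]. The safe query in Proposition 4.5 comes from [7]. Our proofs do not use the dichotomy of [3], and Example 3.2 shows that the boundaries differ.

**Other scores.** Derivatives have been studied as influence [8] and as causal effect [16]. Standke and Kimelfeld [18] classify Shapley values for several aggregates over self-join-free queries.

**Tools.** Our FPRAS calls the counting algorithm of Arenas et al. [1], with probabilities encoded by comparators as in [19]. The charging argument resembles the reduction from shared-cost selection to closed sets by Rhys [15].

## 6. CONCLUSIONS AND FUTURE WORK

For COUNT and SUM thresholds, rootedness determines when influence can be computed and when WHY SO? blame can be approximated. Without constants and cross products, we have also classified exact blame for both questions.

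We have not classified constant thresholds, COUNT DISTINCT, or exact blame for rooted queries with constants or cross products. The approximation of WHY NO? blame for queries that are not rooted also remains open. Our inapproximability proof uses exponentially small probabilities, so it says nothing about additive error or uniform probabilities.

# APPENDIX

## A. NOMENCLATURE

| | |
|---|---|
| $T,\ W$ | tuple universe, world |
| $f,\ c,\ t$ | aggregate, threshold, tuple to be scored |
| $C_0,\ r,\ k$ | query constants, largest arity, largest number of atoms |
| $n_\pi(W)$ | weighted number of matches of the pattern $\pi$ |
| $W^\Gamma$ | world after deleting or inserting $\Gamma$ |
| $e(W,\Gamma)$ | effect $f(W)-f(W\setminus\Gamma)$ of deleting $\Gamma$ |

## B. DETAILS SECTION 3

Throughout this section, a *copy* of a database is obtained by injectively renaming its elements outside $C$ to elements outside $C$.

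### B.1 Rooted Queries

PROOF PROP. 3.3 (RECOGNITION). Up to renaming there are finitely many sets $C$ to test. Fix one. Call an element $x\notin C$ of a tuple $u$ *droppable* if there is a sequence of tuples from $u$ to a tuple without $x$, in which consecutive tuples lie in the image of some match of a $C$-pattern.

The test fails iff some tuple has elements outside $C$ and all of them are droppable. Indeed, a violating database supplies the sequences. Conversely, the union of the matches along the sequences is a violating database. There are finitely many pairs $(u,x)$ up to renaming outside $C$, and the possible steps between them can be listed. So droppability is a finite reachability problem.

Now let $Q$ be a single query without self-joins. If it is not hierarchical, there are variables $x,y$ and three atoms that contain only $x$, both, and only $y$, respectively. Substitute one new constant for all other variables, and send $x,y$ to distinct fresh elements. The image of the pattern containing $x$ violates Definition 3.1.

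If $Q$ is hierarchical, order its variables by decreasing number of atoms. The first variable of a pattern occurs in all its atoms. A tuple determines its atom, and hence the first variable of that atom whose value is outside $C$. Adjacent tuples agree on this variable and its value, so $Q$ is rooted. □

PROOF LEMMA 3.4 (DECOMPOSITION). We recursively process pairs $(T',C)$ in which every tuple of $T'$ contains all of $C\setminus C_0$, starting with $(T,C_0)$. The summary is the vector of all $n_\pi(W\cap T')$ for $C$-patterns $\pi$.

Split $T'$ into its $C$-connected components. Every match lies in one component, so summaries add. Combine the components along a binary tree. A component with one tuple is a leaf.

In a larger component every tuple has an element outside $C$, so $|C\setminus C_0|<r$. Since $Q$ is rooted, the tuples share an element $x\notin C$. Process the component with $C+x$. As in (1), the count of a $C$-pattern is a sum of products of counts of $(C+x)$-patterns, with one term for each set of variables sent to $x$.

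Each branch adds at most $r$ elements to $C$. Hence the dimensions, and the compositions of these conversions, have constant size. Entries are polynomially bounded because $Q$ is fixed and values are unary. Equation (1) gives $f$ at the root. □

### B.2 Clique Encoding

Fix a set $C$ and a database $B$ that violate Definition 3.1. All values are $1$. Every tuple whose elements all lie in $C$ will have probability $1$.

Let $\vec n(W)$ list the counts of the $C$-patterns that have variables. By (1), $f(W)=F(\vec n(W))$ for a fixed polynomial $F$ with nonnegative integer coefficients in which every coordinate occurs. The vector $\vec n$ is additive over databases that share no element outside $C$.

Let $V$ be the linear span of all vectors $\vec n(W)$. Fix databases $E_1,\dots,E_g$ whose vectors $b_1,\dots,b_g$ span $V$. Every pattern has a match in some database, so every coordinate is positive in some $b_i$. The next lemma uses copies of these databases to remove the products in $F$.

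LEMMA B.1 (LINEARIZATION). *Given $M$, one can compute positive integers $N_1,\dots,N_g\le\mathrm{poly}(M)$ with the following property. Put $b=\sum_iN_ib_i$ and $a=\nabla F(b)$. Then $a$ has positive integer entries. For all $\delta,\delta'\in V$ with entries in $\{0,\dots,M\}$, the numbers $F(b+\delta)-F(b+\delta')$ and $a\cdot(\delta-\delta')$ have the same sign.*

PROOF. Consider the polynomials
$$H_0(x)=F\Big(\sum_i x_ib_i+\delta\Big)-F\Big(\sum_i x_ib_i+\delta'\Big),\qquad H_1(x)=\nabla F\Big(\sum_i x_ib_i\Big)\cdot(\delta-\delta').$$
Since $\delta,\delta'\in V$, there is an affine map $\xi$ with $\sum_i\xi_i(s)b_i=\delta'+s(\delta-\delta')$. Then $H_0(x)=\int_0^1H_1(x+\xi(s))\,ds$. Translating a monomial adds only multiples of its proper divisors.

Substitute $x_i=N^{(\deg F+1)^{i-1}}$. Distinct monomials become distinct powers of $N$, and proper divisors become smaller powers. So the two polynomials in $N$ are both zero or have the same leading term. Their coefficients are integers bounded by a fixed polynomial in $M$. One polynomially large $N$ therefore makes the leading term determine the sign, for all $\delta,\delta'$. Finally, $a$ is positive because $b$ is. □

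PROOF LEMMA 3.5 (CLIQUE ENCODING).

**Step 1: A link.** Every tuple of $B$ has an element outside $C$. Choose $s\in B$, and start with $\Lambda=B$ and $s'=s$. Suppose $s'$ shares an element $x\notin C$ with $s$. Add to $\Lambda$ a copy of $B$ that contains $s'$ and whose other elements outside $C$ are fresh. Replace $s'$ by a tuple of this copy that lacks $x$. This strictly shrinks the set of elements outside $C$ that $s'$ shares with $s$.

After at most $r$ rounds we have a $C$-connected database $\Lambda$, the *link*, in which $s$ and $s'$ share no element outside $C$.

**Step 2: A wire.** Glue $2k$ copies of $\Lambda$ in a row, alternately along $s'$ and $s$, keeping all other elements outside $C$ distinct. Call the result a *wire* and its two end tuples *terminals*. An element outside $C$ occurs in one link or in two consecutive links. If it belongs to a terminal, it occurs only in an end link.

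Take a walk of $C$-adjacent tuples between the terminals that passes through the links in order. Call its entries from the first $k$ links *early* and the rest *late*. Take a shortest subsequence that keeps both ends and is still a walk. It is an induced path in the adjacency graph of the wire. Its tuples are the *path tuples*. The last early one and the first late one form the *middle pair*.

**Step 3: The network.** Create a separate terminal for every vertex $v$ of $G$, and for every pair $e$ of vertices, whether or not it is an edge. For each incidence $v\in e$, insert a fresh wire from the terminal of $v$ to that of $e$. The *cell* of $v$ consists of the early path tuples of its wires. The cell of $e$ consists of the late path tuples of its wires.

The *trace* of a pattern match in this network is its set of path tuples. We claim that every trace lies in one cell or is a middle pair.

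A match that uses no terminal element outside $C$ lies in one wire. As the path is induced, its trace has at most two tuples, and these are consecutive. A match that uses such an element consists of at most $k$ tuples, connected through elements outside $C$. Its tuples therefore occur only in the $k$ links nearest to that terminal, in the wires at that terminal. So its trace lies in that terminal's cell. This proves the claim. Note also that every consecutive pair of path tuples is a trace.

**Step 4: Padding.** Apply Lemma B.1 with $M$ the largest pattern count in the network. Add $N_i$ fresh copies of each $E_i$. This completes $T$. All tuples other than path tuples get probability $1$. Let $t$ be a padding tuple that is used by a match counted in $\vec n$. The vector $b$ is positive and every coordinate occurs in $F$, so (a) holds.

A world is now given by its set $Y$ of path tuples. Give each match of a pattern $\pi$ in the network the weight $a_\pi$. Let $L(Y)$ be the total weight of the matches whose trace is nonempty and contained in $Y$. By Lemma B.1, $f$ and $L$ order the worlds identically, ties included.

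**Step 5: Charges.** The *head* of a middle pair consists of its late tuple. The head of any other nonempty trace is the whole trace. Divide the weight of each match with nonempty trace equally among the tuples of its head. Let $\ell_u$ be the total that $u$ receives, and put $\ell(Y)=\sum_{u\in Y}\ell_u$. Then
$$L(Y)\le\ell(Y),$$
with equality iff $Y$ contains every trace whose head it meets.

By Step 3, equality holds iff $Y$ is a union of cells that includes the cells of both vertices whenever it includes the cell of a pair. Call such a set *closed*.

The construction is invariant under permutations of the vertices. So all vertex cells have the same charge $\beta_1\ge0$, and all pair cells have the same charge $\beta_2>0$. A closed set with $x$ vertices and $y$ pairs has $L=\ell=x\beta_1+y\beta_2$.

Put $L^*=j\beta_1+\binom j2\beta_2$. Let $c$ be the value of $f$ on a closed set consisting of $j$ vertices and all their pairs. Then $f\ge c$ iff $L\ge L^*$, and $f=c$ iff $L=L^*$.

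**Step 6: Probabilities.** Define the polynomially bounded integers
$$\omega_u=(n+1)\,k!\,\ell_u+[u\text{ is a vertex terminal}],\qquad \omega^*=(n+1)\,k!\,L^*+j,$$
and put $\omega(Y)=\sum_{u\in Y}\omega_u$.

Suppose $f\ge c$ and $\omega(Y)\le\omega^*$. Since $j\le n$, integrality gives $\ell(Y)\le L^*\le L(Y)$. So $Y$ is closed and $\ell(Y)=L^*$, and then $x\le j$. Hence $y\ge\binom j2$. Since $y\le\binom x2$, the set $Y$ consists of exactly $j$ vertices and all their pairs. Conversely, every such set has $f=c$ and $\omega(Y)=\omega^*$.

Let $m$ be the number of path tuples and $\varepsilon=2^{-n-m}$. Give probability $0$ to the tuples in the cells of non-edges. Give every other path tuple $u$ the probability $\varepsilon^{\omega_u}/(1+\varepsilon^{\omega_u})$, which has polynomially many bits.

Each possible world has probability $\kappa_0\varepsilon^{\omega(Y)}$, where $\kappa_0=\prod_u(1-p_u)$ over the path tuples. Put $\kappa=\kappa_0\varepsilon^{\omega^*}$. The $j$-cliques give $X$ worlds, each with probability $\kappa$ and $f=c$. All other worlds with $f\ge c$ have total probability at most $2^m\varepsilon\kappa=2^{-n}\kappa$. This proves (b). □

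## C. DETAILS SECTION 4

### C.1 The Main Dichotomy

A *structured DNNF* is an AND/OR circuit over literals, given with a binary tree on its variables. Every AND gate has two inputs, whose variables lie below the two respective children of some tree node. Counting the satisfying assignments of a structured DNNF has an FPRAS [1].

PROOF THEOREM 4.1 (DICHOTOMY).

**Case A: $Q$ is rooted.** Use Lemma 3.4. Sibling summaries are independent and have polynomially many values, so their distributions can be computed bottom-up. This gives $P$. Influence is the value of $P$ at $p_t=1$ minus its value at $p_t=0$.

Fix either question. For each node $\nu$, summaries $s,s'$ and $i<|T|$, create a gate on the presence variables of the tuples below $\nu$. The gate states that some set $\Gamma$ of $i$ permitted changes below $\nu$ yields
$$s_\nu(W^\Gamma-t)=s\quad\text{and}\quad s_\nu(W^\Gamma+t)=s'.$$
If $t$ is below $\nu$, the gate also requires $t$ to be present (WHY SO?) or absent (WHY NO?).

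A leaf gate is an OR of literals. An inner gate is an OR of ANDs of one gate from each child. An OR of suitable root gates is thus a polynomial-size structured DNNF for the event $\mathcal E_i$ that $t$ has a support of size at most $i$. Evaluating these circuits gives responsibility in a given world.

Write $p_u=y_u/z_u$ with integers $y_u,z_u$, and introduce a binary number $x_u$ with as many bits as $z_u$. Replace the positive literal of $u$ by $x_u<y_u$, and the negative literal by $y_u\le x_u<z_u$. These tests have linear-size ordered decision diagrams, so the circuit remains a structured DNNF. Every way of satisfying it passes one test for each $u$. Its number of satisfying assignments is therefore $\Pr[\mathcal E_i]\prod_uz_u$, and $\Pr[\mathcal E_i]$ has an FPRAS. Finally,
$$\mathbb E[\rho]=\sum_{i=0}^{|T|-2}\frac{\Pr[\mathcal E_i]}{(i+1)(i+2)}+\frac{\Pr[\mathcal E_{|T|-1}]}{|T|}.$$
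The coefficients are positive. Approximating each term with amplified success probability gives an FPRAS for blame.

**Case B: $Q$ is not rooted.** Use Lemma 3.5. By (a), $t$ is critical and has responsibility $1$ whenever $f=c$. When $f<c$, it is not critical and has responsibility $0$. So potential, influence and WHY SO? blame all lie between $\Pr[f=c]$ and $\Pr[f\ge c]$.

By (b), dividing any of them by $\kappa$ and rounding down gives $X$. Computing $X$ is #P-hard, since the clique counts of all sizes determine the number of independent sets of the complement graph [13].

Each score is at least $\kappa$ if $G$ has a $j$-clique, and at most $2^{-n}\kappa$ otherwise. For large $n$ this gap exceeds every polynomial in the input size, so approximation is NP-hard. An FPRAS would give NP ⊆ BPP, and hence NP = RP. □

### C.2 Exact Blame

Here $Q$ is connected and constant-free, so $f$ is additive over databases with disjoint elements. The *effect* $e(A,\Gamma)=f(A)-f(A\setminus\Gamma)$ is the weight of the matches in $A$ that meet $\Gamma$. It is subadditive in $\Gamma$ and monotone in $A$. Let $\mathrm{top}(A)$ be the largest effect of a single tuple, and call a tuple that attains it a *top tuple*.

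LEMMA C.1 (ITEMS). *Suppose $Q$ is not a flat COUNT query. There are databases $A_d$ and tuples $u_d\in A_d$, computable in time polynomial in $d$, a polynomial $\mu$ of degree $D\ge1$, a finite set $\mathcal P$ of polynomials, and a rational $\gamma>0$, such that for all $d$ from some $d_0$ on:*

*(i) The effect of at most three tuples in $A_d$, or in $A_d-u_d$, is the value at $d$ of a member of $\mathcal P$.*

*(ii) $\mathrm{top}(A_d)=\mu(d)$ and $\mathrm{top}(A_d-u_d)\le\mu(d)-\gamma d^{D-1}$.*

PROOF. For SUM, take an injective image of $q_1$. Let $u_d$ be its designated tuple, with value $d$, and give all other tuples value $1$. Effects are affine in $d$. The effect of $u_d$ is at least $d$, and without $u_d$ all effects are bounded. The claims follow with $D=1$.

For COUNT, some $q_i$ has a variable $y$ that is missing from one of its atoms. Let $S_d$ be the union of the images of $d$ injective valuations that differ only on $y$. The image of that atom has effect at least $d$. Pass from $S_{d-1}$ to $S_d$ by adding the new tuples one at a time in a fixed order:
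$$S_{d-1}=S_{d,0}\subset S_{d,1}\subset\dots\subset S_{d,J}=S_d.$$

After at most three deletions from $S_{d,i}$, all but at most four values of $y$ are interchangeable. A match uses boundedly many of these values, so the number of matches is a polynomial in $d$. Only finitely many polynomials arise in this way.

Hence $\mathrm{top}(S_{d,i})$ eventually equals a polynomial $\mu_i(d)$. These polynomials are nondecreasing in $i$, and $\mu_0(d)=\mu_J(d-1)$. So they have the same degree $D\ge1$, and $\mu_J-\mu_0$ has degree $D-1$ and a positive leading coefficient. For some fixed $i$ and $\gamma>0$ it follows that eventually $\mu_i(d)-\mu_{i-1}(d)\ge\gamma d^{D-1}$. Take $A_d=S_{d,i}$, and let $u_d$ be its last added tuple. □

PROOF THEOREM 4.2 (EXACT BLAME).

**Case A: Flat COUNT.** Group the tuples by their sets of elements. Groups have bounded size, and every match lies in one group. Enumerate the states of the group of $t$. For any other group in state $Z$, define its *profile* as the set of pairs $(|\Gamma|,f(Z^\Gamma))$ over the permitted changes $\Gamma$.

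There are constantly many profiles. So the histogram of profiles has polynomially many values, and its distribution can be computed one group at a time. Given a histogram, a knapsack recurrence finds the fewest changes that produce each total count. Together with the group of $t$, this determines $\rho$.

**Case B: Hardness of WHY SO?** We count the independent sets of a graph $G$ on $\{1,\dots,n\}$, which is #P-hard [13].

*Labels.* Put $h_v=v+(2n+1)v^2$. A sum $h_u+h_v$ determines $u+v$ and $u^2+v^2$, and hence the multiset $\{u,v\}$. Label each vertex by $\lambda_v=7h_n+h_v$ and each edge by $\lambda_{uv}=-\lambda_u-\lambda_v$. Three labels, with repetition allowed, sum to zero iff they belong to an edge and its two endpoints.

*Graph items.* For each vertex or edge $i$, take a disjoint copy of $A_{d_i}$, where $d_i=N+\zeta\lambda_i$. Here $\zeta$ is a large integer constant, and $N$ is a sufficiently large polynomial in $n$, chosen after $\zeta$. Put $\sigma=N^{D-1}$. Constants in $O(\sigma)$ below depend only on $Q$. By Taylor expansion we may assume
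$$|\mu(d_i)-\mu(N)-\zeta\lambda_i\mu'(N)|\le\gamma\sigma/20\quad\text{and}\quad d_i^{D-1}\ge\sigma/2.\tag{2}$$
The only uncertain tuples will be the $u_{d_v}$ in the vertex items. Call $v$ *on* if its tuple is present.

*Further items.* Put $\theta=\lfloor3\mu(N)-\gamma\sigma/4\rfloor$. Fix a constant $K\ge\gamma+1$ such that $4(\mu(d)-\mu(d-1))\le K\sigma$ for $d_0<d\le N$.

- Add a disjoint copy of $A_d$ for the least $d\ge d_0$ with $\mu(d)\ge K\sigma$. Let $t$ be a top tuple of this copy. Its effect $w$ satisfies $K\sigma\le w=O(\sigma)$.
- Add four disjoint *reserve* copies of $A_d$ for the least $d\ge d_0$ with $4\mu(d)>\theta$. Each top tuple has effect $(3/4+o(1))\mu(N)$, and the four together have effect in $(\theta,\theta+w]$.

*Claim.* If $c=f(W)-\theta-w$, then $\rho(W,t)=1/4$ when some edge has both endpoints on, and $\rho(W,t)=1/5$ otherwise.

By subadditivity, every support $\Gamma$ satisfies
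$$\theta<e(W,\Gamma)\le\theta+w.\tag{3}$$
Conversely, a set that satisfies (3) and avoids the item of $t$ is a support. So the reserves always give a support of size four. If an edge has both endpoints on, take one top tuple from each of these three items. By (2) their effect is within $3\gamma\sigma/20$ of $3\mu(N)$, so they satisfy (3).

Now let $\Gamma$ be a support of size at most three. Every tuple has effect at most $(1+o(1))\mu(N)$. So (3) forces $\Gamma$ to have exactly three tuples, all in graph items.

Suppose $j_i$ of them lie in item $i$. Their effect falls short of $j_i\mu(d_i)$ by a nonnegative amount, and by (3) these shortfalls sum to $o(N^D)$. Each shortfall is the value at $d_i$ of one of finitely many polynomials. That polynomial must have degree below $D$, so each shortfall is $O(\sigma)$. Therefore
$$e(W,\Gamma)=3\mu(N)+\zeta\mu'(N)\sum_ij_i\lambda_i+O(\sigma).$$

We have $\mu'(N)=\Theta(\sigma)$, and the interval in (3) lies within $O(\sigma)$ of $3\mu(N)$. For large $\zeta$ this forces $\sum_ij_i\lambda_i=0$. So $\Gamma$ takes one tuple from an edge item and one from each endpoint item. If an endpoint were off, Lemma C.1(ii) and (2) would give
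$$e(W,\Gamma)\le3\mu(N)+3\gamma\sigma/20-\gamma\sigma/2<3\mu(N)-\gamma\sigma/4.$$
Effects are integers, so this contradicts (3). The claim follows.

*Interpolation.* The claim uses a threshold that depends on $W$. To remove this dependence, write $f(W)=f_0+\sum_{v\text{ on}}g_v$, where the integers $g_v\ge0$ are polynomially bounded. Let $v$ be on with probability $z^{g_v}/(1+z^{g_v})$. For each fixed $c$,
$$\mathbb E[\rho]\prod_v(1+z^{g_v})=\sum_W z^{f(W)-f_0}\rho(W,t).$$
This polynomial in $z$ has polynomial degree, so a blame oracle gives its coefficients. We thus obtain the sum of $\rho(W,t)$ over the worlds with $f(W)=c+\theta+w$.

Every world has $f(W)>\theta+w$, so it is counted for exactly one positive $c$. Summing over the polynomially many relevant $c$ gives $I/5+(2^n-I)/4$, where $I$ is the number of independent sets. This determines $I$.

**Case C: Hardness of WHY NO?** Use the same items, and choose one top tuple in each, including $t$. The chosen tuples of the vertex items are uncertain. The other chosen tuples have probability $0$, and all remaining tuples have probability $1$.

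Only chosen tuples can be inserted, and their gains add. For $c=f(W)+\theta+w+1$, a set is a support iff its gain lies in $(\theta,\theta+w]$. By the calculation above, $\rho=1/4$ if the chosen tuples of both endpoints of some edge are absent, and $\rho=1/5$ otherwise. The same interpolation yields $I$. □

### C.3 Constant Thresholds

PROOF PROP. 4.4 (CONSTANT THRESHOLDS). Condition on the presence or absence of $t$. Truncating nonnegative integers at $c$ is compatible with addition and multiplication. We may therefore truncate all summaries of Lemma 3.4, which leaves constantly many values at each node.

For a world and a node, tabulate the fewest permitted changes below the node that produce each pair of truncated summaries of $W^\Gamma-t$ and $W^\Gamma+t$. The table has constantly many entries from $\{0,\dots,|T|,\infty\}$, so there are polynomially many tables. A node's table is determined by those of its children, which are independent. Compute the distributions of the tables bottom-up. The root table determines $\rho$. □

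PROOF PROP. 4.5 (SAFETY IS NOT ENOUGH). Write $R$, $U$, $RS$ and $SU$ for the corresponding existential queries. The query equals $(R\vee SU)\wedge(RS\vee U)$, so its probability is
$$\Pr[R\vee SU]+\Pr[RS\vee U]-\Pr[R\vee U].$$
Each term is an independent union of hierarchical queries without self-joins. So the query is safe.

Counting the edge covers of a bipartite graph is #P-hard [9]. Take such a graph, with $n_1$ left vertices, $n_2$ right vertices and $n=n_1+n_2$. Create certain $R$-tuples for the left vertices, certain $U$-tuples for the right vertices, and $S$-tuples of probability $1/2$ for the edges. For fresh elements $a,b$, add certain tuples $R(a)$, $U(b)$ and $t=S(a,b)$.

A support must keep $R(a)$ or $U(b)$. If it keeps $R(a)$, it must delete all $n_2+1$ tuples of $U$, and one further tuple for each non-isolated left vertex. Deleting the $R$-tuples of those vertices suffices. The other case is symmetric. Hence $\rho=1/(n+2-J)$, where $J$ is the larger of the numbers of isolated vertices on the two sides.

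Adding $j$ disjoint certain edges, with their endpoints, changes blame to
$$\sum_{i=0}^n\frac{\Pr[J=i]}{n+2j+2-i}.$$
For $j=0,\dots,n$ these values form a nonsingular Cauchy system. Solving it gives $\Pr[J=0]$, and hence the number of edge covers. □
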